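\documentclass[10pt]{scrartcl}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\renewcommand{\S}[1]{\mathcal{#1}}

\begin{document}

\title{Condorcet's Jury Theorem for Consensus Clustering without Homogeneity and its Implications for Competence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain's version of Condorcet's Jury Theorem for the mean partition requires all sample partitions to lie in a small ball containing the ground-truth. This article removes that assumption and determines how competent the voters must be instead. The errors within a sample partition may be arbitrarily dependent. For $m$ data points in $\ell$ clusters, the largest error rate per point that guarantees a correct majority vote has order $\min\{1/\ell,\alpha/\sqrt m\}$, where $\alpha$ is the degree of asymmetry of the ground-truth. In two cases we obtain the exact constant. As the clusters grow, Condorcet's competence threshold $1/2$ becomes $5/6$ for two clusters and $1-(7/16+o(1))/\ell$ for many clusters of equal size.
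\end{abstract}

\section{Introduction}

Consensus clustering merges several clusterings of one data set in the hope that their errors cancel. The classical model for this hope is Condorcet's Jury Theorem \cite{Condorcet}: if independent voters are each right with probability $p>1/2$, then their majority is right with probability tending to one. Clusterings differ from ordinary votes because their labels carry no meaning. The labels must be aligned before any votes are counted, and the alignment is itself computed from the erroneous votes.

\subsubsection*{\textmd{Homogeneous Juries.}}
Jain \cite{JainCJT} proved a jury theorem for the mean partition by excluding alignment errors. He assumes that the ground-truth and every possible sample partition lie in one asymmetry ball. Such an ensemble is called homogeneous. An algorithm that returns a poor clustering with positive probability, however small, violates this assumption. Relaxing it is posed as a problem in \cite{JainCJT}.

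\subsubsection*{\textmd{Competence of the Voters.}}
Apart from independence of the voters, Condorcet assumes only that each of them is right sufficiently often. We ask whether a hypothesis of this form suffices for the mean partition, and if so, which number takes the place of $1/2$.

\subsubsection*{\textmd{Contribution.}}
Theorem \ref{thm:jury} is a jury theorem for distributions with unrestricted support. The majority vote on a data point is correct with exponentially high probability if the competence on that point exceeds $1/2+\eta$, for an explicit margin $\eta$. Homogeneous ensembles have $\eta=0$, so Jain's result is a special case. The theorem also covers ensembles in which no voter shares an asymmetry ball with the ground-truth.

Theorem \ref{thm:threshold} determines the error rate that the mean partition tolerates when nothing but competence is assumed. The upper and lower bounds match up to absolute constants for all cluster sizes of at least $20$. They match asymptotically for two clusters and for many clusters of equal size.

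\subsubsection*{\textmd{Structure of the Paper.}}
Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the jury theorem, Section 5 treats competence thresholds, and Section 6 concludes. All proofs are in the appendix.

\section{Background and Related Work}

\subsection{The Mean Partition Approach}
A mean partition minimizes the sum of squared distances to the sample partitions and is thus a Fr\'echet mean \cite{Frechet}. Dimitriadou et al.\ \cite{Dimitriadou} showed that it is an average of relabeled sample partitions. Jain proved its equivalence to optimal multiple alignment \cite{JainMPT}, its consistency \cite{JainAsym}, and its uniqueness in asymmetry balls \cite{JainHom}. Consistency here means convergence to the expected partitions and says nothing about the ground-truth. Indeed, Fr\'echet means in quotient spaces are in general biased estimators of a template \cite{Devilliers}.

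\subsection{Context of the Jury Theorem}
The closest result is that of \cite{JainCJT}, whose setting and notion of vote we adopt. A second line of work prescribes the noise. Topchy et al.\ \cite{Topchy} study relabeling and plurality voting for randomly permuted copies of the ground-truth with independent label noise. Zhou et al.\ \cite{Zhou} obtain misclassification rates in a random perturbation model of the same kind, for algorithms based on association matrices. In contrast, we assume independence only between sample partitions. A single partition may merge clusters, split clusters, or be pure noise.

\section{Fr\'echet Functions on Partition Spaces}

We number the data points $1,\dots,m$ and the labels $1,\dots,\ell$, where $\ell\ge2$.

\subsection{Partitions and their Representations}
Let $\S X$ be the set of non-negative $(\ell\times m)$-matrices with unit column sums. A permutation $\sigma$ of the labels acts on $\bX\in\S X$ by moving row $k$ to row $\sigma(k)$. A \emph{partition} $X$ is an orbit of this action, and the elements of $X$ are its \emph{representations}. Binary matrices and their orbits are called \emph{hard}. For hard $\bX$ we write $\bX(j)$ for the label of point $j$, so that $\sigma\bX(j)=\sigma(\bX(j))$.

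\subsection{Intrinsic Metric}
With the Frobenius inner product and norm, put $\delta(X,Y)=\min\{\norm{\bX-\bY}:\bX\in X,\bY\in Y\}$. Representations attaining the minimum are in \emph{optimal position}. The \emph{degree of asymmetry} and the \emph{asymmetry ball} of a partition $Z$ are
\[
\alpha_Z=\min_{\sigma\ne\id}\norm{\bZ-\sigma\bZ},\qquad \S A_Z=\{X:\delta(X,Z)\le\alpha_Z/4\}.
\]

\subsection{Fr\'echet Functions}
Let $X_1,\dots,X_n$ be drawn i.i.d.\ from a distribution $Q$ on the hard partitions. A \emph{mean partition} and an \emph{expected partition} are global minimizers, over all partitions $Y$, of
\[
F_n(Y)=\frac1n\sum_{i=1}^n\delta(X_i,Y)^2\qquad\text{and}\qquad F_Q(Y)=\int\delta(X,Y)^2\,dQ(X),
\]
respectively. Neither needs to be unique or hard.

\section{Condorcet's Jury Theorem}

This section recalls the voting model of \cite{JainCJT} and then states the extended theorem.

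\subsection{The General Setting}
Fix a representation $\bX_*$ of a hard ground-truth partition $X_*$. Its clusters $C_k=\{j:\bX_*(j)=k\}$ have sizes $m_1\le\dots\le m_\ell$. Its degree of asymmetry is
\[
\alpha=\sqrt{2(m_1+m_2)}.
\]

\subsection{Votes}
A \emph{voter} $\bX$ is obtained by drawing $X$ from $Q$ and choosing uniformly among the representations of $X$ in optimal position with $\bX_*$. The voter \emph{mislabels} point $j$ if $\bX(j)\ne\bX_*(j)$. The probability $e_j$ of this event is the \emph{error rate} on $j$, and $p_j=1-e_j$ is the \emph{competence}.

\subsection{Majority Vote}
The \emph{agreement} of $\bM=(M_{kj})\in\S X$ on a point $j\in C_k$ is $a_{\bM}(j)=M_{kj}$. Choose a mean partition at random, and then a representation $\bM$ of it in optimal position with $\bX_*$. The \emph{majority vote} on $j$ is $V_n(j)=\I{a_{\bM}(j)>1/2}$. We say that $Q$ \emph{succeeds} if $\Prob(V_n(j)=1)\to1$ for every $j$, and that $Q$ \emph{fails} otherwise. \emph{Rounding} a partition means assigning each point to a cluster in which its membership is largest.

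\subsection{The Jury Theorem without Homogeneity}

\begin{theorem}\label{thm:jury}
Let $Q$ be a distribution on the hard partitions that satisfies one of the following conditions.
\begin{enumerate}
\item[(A)] There is a partition $Z$ with $\alpha_Z>0$, $X_*\in\S A_Z$, and $Q(\S A_Z)\ge1-\beta$, where $\beta<1/12$. In this case put $\eta=\beta$.
\item[(B)] All clusters $C_k$ are non-empty and satisfy $\sum_{j\in C_k}e_j^2\le\eps^2m_k$. With probability at least $1-\beta$, where $\beta<1/4$, a voter mislabels at most $m_k/8$ points of every $C_k$. Moreover, $\eps+\eta<1/2$, where $\eps\ge0$ and
\[
\eta=\beta+46\,\eps^2m/\alpha^2 .
\]
\end{enumerate}
Then for every data point $j$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\Prob(V_n(j)=1)=
\begin{cases}1&\text{if }p_j>1/2+\eta,\\0&\text{if }p_j<1/2-\eta.\end{cases}
\end{equation}
If (A) holds with $\beta=0$ and $p_j=1/2$, the limit is $1/2$. If $p_j>1/2+\eta$ for all $j$, then almost surely every mean partition rounds to $X_*$ for all large $n$.

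More precisely, let $t>0$ be such that the condition still holds with $\beta+t$ and $\eps+t$ in place of $\beta$ and $\eps$, and let $\eta_t$ be the resulting margin. Then with probability at least $1-(2m+1)\exp(-2nt^2)$,
\begin{equation}\label{eq:finite}
\max_j|a_{\bM}(j)-p_j|\le\eta_t+t
\end{equation}
for every representation $\bM$ of a mean partition in optimal position with $\bX_*$.
\end{theorem}

Condition (A) with $\beta=0$ gives the jury theorem of \cite{JainCJT}.\footnote{As in the proof given there, competence is a probability over the draw from $Q$. The arXiv version of \cite{JainCJT} states its second conclusion as $\Prob(\delta(M_n,X_*)=0)\to1$ for mean partitions $M_n$. Unless all $p_j$ equal one, this has to be understood after rounding, because the agreements converge to $p_j$.} For $\beta>0$ it admits arbitrary outliers, at a cost independent of $\ell$ and $m$. This cost cannot be lowered.

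\begin{proposition}\label{prop:margin}
Let $\ell=2$, $m\ge80$, and $0\le\eta'<\beta<1/12$. There is a distribution that satisfies (A), has $p_j>1/2+\eta'$ for all $j$, and fails.
\end{proposition}

Condition (B) involves no ball. By Markov's inequality and a union bound, the probability of mislabeling more than an eighth of some cluster is at most $8\ell\eps$. Hence (B) can be verified from the error rates alone.

\section{The Role of Competence}

This section shows that the error rates admitted by (B) have the best possible order, and it gives exact constants in two cases.

\subsection{The Competence Threshold}
The \emph{critical error rate} $\eps_*$ of $X_*$ is the supremum of all $\eps\in[0,1]$ such that every distribution $Q$ with $\max_je_j\le\eps$ succeeds. Thus $1-\eps_*$ is the counterpart of Condorcet's threshold $1/2$.

\begin{theorem}\label{thm:threshold}
Suppose that $m_1\ge20$.
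\begin{enumerate}
\item For all cluster sizes,
\[
\min\Big\{\frac1{32\,\ell},\frac{\alpha}{16\sqrt m}\Big\}\le\eps_*\le\min\Big\{\frac1{\ell-1},\frac{3\alpha}{\sqrt m}\Big\}.
\]
\item If $\ell=2$, then $\dfrac16\le\eps_*\le\dfrac16+\dfrac1m$.
\item If $\ell\ge400$ and all clusters have the same size, then
\[
\frac7{16(\ell+39)}\le\eps_*\le\frac1{\ell-1}\Big(\frac12+\frac{13}{\ell-1}\Big)\Big(\frac78+\frac\ell m\Big).
\]
In particular, $\eps_*=\dfrac7{16\,\ell}+O(\ell^{-2}+m^{-1})$.
\end{enumerate}
The lower bounds need only $m_1\ge1$.
\end{theorem}

The two terms in the first assertion reflect two ways to fail. Voters may merge one cluster with parts of many others, which spreads their errors thinly over $\ell-1$ clusters. Alternatively, two voters may both mislabel about $\eps^2m$ points of the large clusters. Once these points outnumber the $\alpha^2/2$ points of the two smallest clusters, they decide how the labels of those clusters are matched.

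\subsection{Competence and Diversity}
Suppose that $X$ and $X_*$ lie in $\S A_Z$. The triangle inequality gives $\delta(X,X_*)\le\alpha_Z/2\le\alpha$, so $X$ mislabels at most $\alpha^2/2$ points. Theorem \ref{thm:threshold} admits far more diverse ensembles. For example, let $\ell=3$, $m_1=m_2=50$, and $m=2\cdot10^6$. A voter sharing an asymmetry ball with $X_*$ mislabels at most $100$ points. Yet an ensemble succeeds if each of its voters mislabels $1000$ uniformly chosen points of $C_3$.

\subsection{Comparison with Co-Association}
The thresholds above are properties of the mean partition. To see this, consider the majority rule underlying evidence accumulation \cite{Fred}, which links two points if more than half of the sample partitions place them in one cluster. The following observation is elementary.

\begin{proposition}\label{prop:coassoc}
If $p_j>3/4$ for all $j$, then almost surely, for all large $n$, two points are linked if and only if they share a cluster of $X_*$. No consensus rule recovers every ground-truth under the assumption $p_j\ge3/4$.
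\end{proposition}

So the mean partition needs strictly more competence than is necessary to identify the ground-truth. For two clusters the thresholds are $5/6$ and $3/4$. As $\ell$ grows, the former tends to one while $3/4$ remains sufficient.

\section{Conclusion}
The mean partition obeys a jury theorem without any restriction on the support of the ensemble. The price is a higher competence, which we determined in order for general cluster sizes and with the exact constant in two cases. The exact constant for unequal clusters with $\ell\ge3$ remains open. So do extensions to soft sample partitions and to local minima of the Fr\'echet function.

\begin{appendix}
\small

\section{Juries and Alignments}

To treat samples and distributions together, we define a \emph{jury} as a family of hard matrices $\bX$ indexed by a finite probability space $\Omega$ with positive weights. We call its members voters and write $e_j=\Prob(\bX(j)\ne\bX_*(j))$. An \emph{alignment} assigns a permutation $\sigma$ to each element of $\Omega$. Its mean is $\bM_\sigma=\E[\sigma\bX]$.

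For hard matrices, $d(\bX,\bY)=m-\inner{\bX,\bY}=\norm{\bX-\bY}^2/2$ counts the points with different labels. Let $(\bX',\sigma')$ be an independent copy of $(\bX,\sigma)$. An alignment is \emph{optimal} if it minimizes
\[
\Delta(\sigma)=\E\,d(\sigma\bX,\sigma'\bX')=m-\norm{\bM_\sigma}^2.
\]
A \emph{common relabeling} replaces $\sigma$ by $\tau\sigma$ for a fixed $\tau$ and preserves $\Delta$. Comparison with the constant alignment shows that every optimal alignment satisfies
\begin{equation}\label{eq:apriori}
\Delta(\sigma)\le\Delta(\id)\le2\sum_je_j.
\end{equation}
If some alignment minimizes $d(\sigma\bX,\sigma'\bX')$ for all pairs of voters at once, then so does every optimal alignment. We call this the \emph{pairwise principle}.

The next lemma is essentially due to \cite{Dimitriadou,JainMPT}.

\begin{lemma}\label{lem:mean}
The representations of the minimizers of $Y\mapsto\E\,\delta(X,Y)^2$ are exactly the means of optimal alignments. If $\sigma$ is optimal, then for each voter, $\sigma\bX$ is its only representation in optimal position with $\bM_\sigma$.
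\end{lemma}

\begin{proof}
The first claim follows from
\[
\E\,\delta(X,Y)^2=\min_\sigma\E\norm{\sigma\bX-\bY}^2=\min_\sigma\big(\Delta(\sigma)+\norm{\bM_\sigma-\bY}^2\big).
\]
For the second, replace $\sigma\bX$ by another representation $\sigma\bX+\bW$ for one voter of weight $w$. Optimality gives $2w\inner{\bM_\sigma,\bW}+w^2\norm{\bW}^2\le0$. Hence $\inner{\bM_\sigma,\bW}<0$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $\alpha_Z>0$, let $\bX,\bX'\in\S X$ be within distance $r=\alpha_Z/4$ of $\bZ\in Z$, and let $\pi\ne\id$. Then, with $\lambda=1-\sqrt{2/3}>2/11$,
\[
\inner{\bX-\pi\bX,\bX'}\ge\frac\lambda2\norm{\bX-\pi\bX}^2>0.
\]
\end{lemma}

\begin{proof}
Put $\bW=\bX-\pi\bX$, $\bW'=\bX'-\pi\bX'$, $\bU=\bZ-\pi\bZ$, $w=\norm\bW$, and $u=\norm\bU\ge4r$. Both $\bW$ and $\bW'$ are within distance $2r\le u/2$ of $\bU$. In particular, $w>0$ and $\inner{\bW,\bU}\ge w^2/2+3u^2/8$.

If $\pi$ is a transposition, then
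\[
2\inner{\bW,\bX'}=\inner{\bW,\bW'}\ge\frac{w^2}2+\frac{3u^2}8-\frac{wu}2=\frac{w^2}3+\frac{(2w-3u)^2}{24}\ge\lambda w^2.
\]
Otherwise $\pi$ moves at least three rows. Any two rows of $\bZ$ have squared distance at least $\alpha_Z^2/2$, so $4r\le\sqrt{2/3}\,u$. Put $\rho=\norm{\bX-\bZ}\le r$ and $v=\norm{\pi\bX-\bZ}$. Then $v+r\ge u$ and $v+\rho\ge w$. It follows that $\inner{\bW,\bZ}=(v^2-\rho^2)/2\ge w(v-r)/2$, and so $\inner{\bW,\bX'}\ge w(v-3r)/2$. Finally, $v-3r=(v+r)-4r\ge\lambda(v+r)\ge\lambda w$.
\end{proof}

\section{Proof of Theorem \ref{thm:jury}}

Consider a jury whose voters are in optimal position with $\bX_*$ and which satisfies (A) or (B). Let $\sigma$ be an optimal alignment. Parts 1--6 show that, after a common relabeling,
\begin{equation}\label{eq:claim}
\Prob(\sigma\ne\id)\le\eta\qquad\text{and}\qquad\inner{\bX_*-\pi\bX_*,\bM_\sigma}>0\quad\text{for all }\pi\ne\id.
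\end{equation}
Part 7 applies this to the sample.

\paragraph*{1}
Let $G\subseteq\Omega$ have probability $g>0$, and put $b=1-g$. In Parts 1--6, the pairs $(\bX,\sigma)$ and $(\bX',\sigma')$ are drawn conditionally on $G$, the pair $(\bX'',\sigma'')$ is drawn conditionally on its complement, and the three draws are independent. Put $\bY=\sigma''\bX''$. If $b=0$, terms with a factor $b$ are omitted.

Change the alignment on $G$ to a fixed permutation $\tau$. The squared norm of the mean cannot increase, so
\[
g^2\,\E\inner{\bX,\bX'}+2gb\,\E\inner{\tau\bX,\bY}\le g^2\,\E\inner{\sigma\bX,\sigma'\bX'}+2gb\,\E\inner{\sigma\bX,\bY}.
\]
Averaging over $\tau$ with the law of $\sigma'$ yields
\begin{equation}\label{eq:reset}
g\,\E\big[\inner{\bX,\bX'}-\inner{\sigma\bX,\sigma'\bX'}\big]\le2b\,\E\inner{\sigma\bX-\sigma'\bX,\bY}.
\end{equation}

\paragraph*{2}
Assume (A). Choose $\bZ\in Z$ in optimal position with $\bX_*$, and let $G$ be the event $X\in\S A_Z$. Each such $X$ has a representation within distance $\alpha_Z/4$ of $\bZ$. By Lemma \ref{lem:ball} with $\bX'=\bX_*$, this is its only representation in optimal position with $\bX_*$. So Lemma \ref{lem:ball} applies to all voters in $G$.

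Put $\pi=\sigma'^{-1}\sigma$ and $L=\E\,d(\bX,\pi\bX)$. The left side of \eqref{eq:reset} is at least $g\lambda L$, and the right side is at most $2bL$. Since $b<1/12$, we have $g\lambda>2b$ and therefore $L=0$. By Lemma \ref{lem:ball}, $\sigma$ is constant on $G$, and we relabel so that it equals $\id$ there. For every fixed $\pi\ne\id$, the same lemma gives
\[
\inner{\bX_*-\pi\bX_*,\bM_\sigma}\ge(g\lambda-b)\,d(\bX_*,\pi\bX_*)>0 .
\]
This proves \eqref{eq:claim} under (A).

\paragraph*{3}
Assume (B). Let $G$ be the event that at most $m_k/8$ points of every $C_k$ are mislabeled, so that $b\le\beta<1/4$. Let $E_j,E_j',E_j''$ indicate that $\bX,\bX',\bX''$ mislabel $j$. Put $f_j=\E E_j$ and $h_j=\E E_j''$. Then $e_j=gf_j+bh_j$. Further put
\[
J_k=\I{\sigma(k)\ne\sigma'(k)},\qquad D=\sum_km_k\,\E J_k .
\]
For $j\in C_k$ we have
\[
\I{\bX(j)=\bX'(j)}-\I{\sigma\bX(j)=\sigma'\bX'(j)}\ge J_k(1-2E_j-2E_j')-E_jE_j'.
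\]
Indeed, the left side equals $J_k$ if neither voter errs, and it vanishes if $J_k=0$ and exactly one errs. In all other cases the right side is at most $-1$. On $G$, the sum of $1-2E_j-2E_j'$ over $C_k$ is at least $m_k/2$. Hence the expectation on the left of \eqref{eq:reset} is at least $D/2-\sum_jf_j^2$.

\paragraph*{4}
For $j\in C_k$ and $y=\bY(j)$ we have
\[
\I{\sigma\bX(j)=y}-\I{\sigma'\bX(j)=y}-\I{\sigma(k)=y}+\I{\sigma'(k)=y}\le E_j\big(2J_k+\I{\sigma'(k)\ne y}\big).
\]
Indeed, the left side vanishes if $E_j=0$ or $\sigma(k)=\sigma'(k)=y$. It is at most $1$ if $\sigma'(k)\ne y$. In the remaining case $J_k=1$, and it is at most $2$.

The last two terms on the left cancel in expectation, and $E_j$ is independent of $(\sigma',\bY)$. So the expectation on the right of \eqref{eq:reset} is at most
\[
\frac D4+\sum_k\sum_{j\in C_k}f_j\,\Prob(\sigma'(k)\ne\bY(j))\le\frac D4+\sum_k\sum_{j\in C_k}f_j(r_k+h_j),
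\]
where $r_k=\Prob(\sigma'(k)\ne\sigma''(k))$. Insert both bounds into \eqref{eq:reset} and multiply by $g$. By Cauchy--Schwarz, $\sum_{j\in C_k}e_j\le\eps m_k$. We obtain
\begin{equation}\label{eq:D}
\frac{g(g-b)}2D\le\sum_j\big(g^2f_j^2+2gbf_jh_j\big)+2b\sum_kr_k\sum_{j\in C_k}gf_j\le\eps^2m+2\eps b\sum_km_kr_k.
\end{equation}

\paragraph*{5}
The last sum contributes a second factor $\eps$. Since $b\le g$, every $j\in C_k$ satisfies
\[
br_k\le b\,\Prob(\sigma'\bX'(j)\ne\bY(j))+bf_j+bh_j\le b\,\Prob(\sigma'\bX'(j)\ne\bY(j))+e_j.
\]
By \eqref{eq:apriori}, $2gb\,\E\,d(\sigma'\bX',\bY)\le\Delta(\sigma)\le2\eps m$. Summing over all points therefore gives $b\sum_km_kr_k\le(1/g+1)\eps m\le\frac73\eps m$. Since $g-b\ge1/2$, inequality \eqref{eq:D} yields
\[
gD\le4\Big(1+\frac{14}3\Big)\eps^2m\le23\,\eps^2m.
\]

\paragraph*{6}
Distinct permutations differ on at least two labels, so $D\ge\frac{\alpha^2}2\Prob(\sigma\ne\sigma')$. Hence there is a fixed $\tau$ such that the voters in $G$ with $\sigma\ne\tau$ have total weight at most $46\eps^2m/\alpha^2$. Relabel so that $\tau=\id$. Adding the weight $b$ gives the first half of \eqref{eq:claim}. Consequently, row $k$ of $\bM_\sigma$ has average at least $1-\eps-\eta>1/2$ over $C_k$, and every other row has average below $1/2$ there. This gives the second half.

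\paragraph*{7}
Choose a voter for each sample partition, independently and as in Section 4.2, and give each weight $1/n$. Let $\hat e_j$ be the error rates of this jury. By Hoeffding's inequality \cite{Hoeffding}, an average of $n$ i.i.d.\ indicators deviates from its mean by more than $t$ in a given direction with probability at most $\exp(-2nt^2)$. So with the stated probability, $|\hat e_j-e_j|\le t$ for all $j$, and the fraction of voters outside $G$ is at most $\beta+t$. By Minkowski's inequality, the sample jury then satisfies the condition with $\beta+t$ and $\eps+t$.

By Lemma \ref{lem:mean} and \eqref{eq:claim}, every mean partition has exactly one representation in optimal position with $\bX_*$. It is the mean of an alignment that differs from $\id$ on a fraction at most $\eta_t$ of the sample. Its agreement on $j$ is thus within $\eta_t$ of $1-\hat e_j$, which proves \eqref{eq:finite}.

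Taking $t$ small gives \eqref{eq:limit}, and the Borel--Cantelli lemma gives the almost sure assertion. Under (A) with $\beta=0$, every sample jury satisfies \eqref{eq:claim} with $\eta=0$. Then $na_{\bM}(j)$ is binomial with parameters $n$ and $p_j$, which settles the case $p_j=1/2$. \qed

\section{Proof of Theorem \ref{thm:threshold}}

Call an alignment \emph{correct} if, after a common relabeling, all agreements of its mean exceed $1/2$. For $m_1\ge1$, this relabeled mean is the only representation in optimal position with $\bX_*$. Suppose that all optimal alignments of all juries with $\max_je_j\le\eps$ are correct. Then $\eps_*\ge\eps$, by Lemma \ref{lem:mean} and the law of large numbers. For the upper bounds we use the next lemma, where
\[
\S K=\{\bM\in\S X:a_{\bM}(j)\ge1/2\text{ for all }j\}.
\]

\begin{lemma}\label{lem:fail}
Suppose that each voter of a jury is the only representation of its partition in optimal position with $\bX_*$, and that no optimal alignment has its mean in $\S K$. Then the induced distribution $Q$ fails, and $\eps_*\le\max_je_j$.
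\end{lemma}

\begin{proof}
The error rates of $Q$ are those of the jury. Regard $F_Q$ and $F_n$ as continuous functions on $\S X$. By Lemma \ref{lem:mean} and compactness, $\min_{\S K}F_Q>\min_{\S X}F_Q$. As $Q$ has finite support, $F_n\to F_Q$ uniformly, almost surely. So eventually no mean partition has a representation in $\S K$. Hence $\liminf_n\sum_j\Prob(V_n(j)=0)\ge1$.
\end{proof}

\subsection{Mergers}

Let $k\ge2$ and $T\subset C_k$ with $m_k/2\le|T|<(m_k+m_1)/2$. The \emph{merger} of type $k$ with set $T$ arises from $\bX_*$ by giving label $1$ to the points of $T$. We assign type $0$ to $\bX_*$. Let $\bX$ be this merger, and let $\bX'$ be $\bX_*$ or a merger of another type. Since $\bX'$ has label $k$ on all of $C_k$, the matrices $\sigma\bX$ and $\sigma'\bX'$ differ
\begin{enumerate}
\item[(M1)] on at least $m_k-|T|$ points of $C_k$;
\item[(M2)] on all of $T$ if $\sigma(1)\ne\sigma'(k)$, in particular if $\sigma(1)=\sigma'(1)$;
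\item[(M3)] on all of $C_1$ if $\sigma(1)\ne\sigma'(1)$.
\end{enumerate}
A merger is its only representation in optimal position with $\bX_*$. Indeed, $d(\bX,\bX_*)=|T|$. If $\sigma(1)\ne1$, then $d(\sigma\bX,\bX_*)\ge m_1+m_k-|T|>|T|$. If $\sigma(1)=1$ and $\sigma\ne\id$, then $\sigma\bX$ mislabels $T$ and at least one further point.

\subsection{Arbitrary Cluster Sizes}

\paragraph*{1}
Let $\eps=\max_je_j$ be smaller than the claimed lower bound. With $\beta=8\ell\eps<1/4$ we have $\eps+\eta<\frac1{64}+\frac14+\frac{46}{256}<\frac12$. So (B) holds and $p_j\ge1-\eps>1/2+\eta$. By Theorem \ref{thm:jury}, $Q$ succeeds.

\paragraph*{2}
Consider the jury consisting of $\bX_*$ and a copy with one mislabeled point, where the copy has any weight in $(1/2,1)$. Its optimal alignments are constant, and none has its mean in $\S K$. Thus $\eps_*\le1/2$.

\paragraph*{3}
We show $\eps_*\le1/(\ell-1)$. By Part 2 we may assume $\ell\ge4$. For each $k\ge2$ take one merger of type $k$ with $m_1/2<2|T_k|-m_k<m_1$, and give it weight $1/(\ell-1)$. All error rates are at most $1/(\ell-1)$.

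Consider two types $k\ne k'$. If $\sigma(1)=\sigma'(1)$, the aligned voters differ on at least $|T_k|+|T_{k'}|$ points, by (M2). Otherwise, by (M1) and (M3), they differ on at least
\[
m_1+(m_k-|T_k|)+(m_{k'}-|T_{k'}|)<|T_k|+|T_{k'}|
\]
points. Applying the transposition $(1\,k)$ to type $k$ attains the smaller bound for all pairs. By the pairwise principle, the values $\sigma(1)$ of an optimal alignment are pairwise distinct. On $C_1$, all entries of its mean are therefore at most $1/(\ell-1)<1/2$, and Lemma \ref{lem:fail} applies.

\paragraph*{4}
We show $\eps_*\le3\alpha/\sqrt m$. Put $\mu=m_1+m_2\ge40$ and $r=\lfloor\sqrt{(m-\mu)/(\mu+1)}\rfloor$, so that $m<(r+1)^2(\mu+1)+\mu$. If $r\le7$, then $m<67\mu$ and $3\alpha/\sqrt m>1/2$, so Part 2 applies. If $r\ge8$, then $\ell\ge3$ and $m<2\mu r^2=\alpha^2r^2$. It then suffices to prove $\eps_*\le1/r$.

Enumerate $C_3\cup\dots\cup C_\ell$ cluster by cluster as $i=0,1,\dots,m-\mu-1$. For $0\le a<r$ put
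\[
S_a=\{i:i\equiv a \bmod r\},\qquad S_a'=\{i:i+\lfloor i/r\rfloor\equiv a\bmod r\}.
\]
Each of these sets has one element in every complete block $\{ur,\dots,ur+r-1\}$. So it contains at most $m_k/8+2$ points of $C_k$. Moreover, $|S_a\cap S'_{a'}|\ge\lfloor(m-\mu)/r^2\rfloor\ge\mu+1$ for all $a,a'$.

We modify $\bX_*$ to obtain $2r$ voters of equal weight. The $a$-th voter of the first family gives label $1$ to $S_a$. The $a$-th voter of the second family gives label $2$ to $S_a'$. In addition, the two voters with $a=0$ give label $3$ to a fixed point $j_0\in C_1$. All error rates are at most $1/r$.

\paragraph*{5}
Let $\bX,\bX'$ be two of these voters, with associated sets $S,S'$. We also allow $\bX'=\bX_*$ and $S'=\emptyset$. Let $N(\pi)$ count the points $j\ne j_0$ with $\pi\bX(j)=\bX'(j)$.

Suppose $\pi(k)\ne k$ for some $k\ge3$. Modify $\pi$ so that $k\mapsto k$ and $\pi^{-1}(k)\mapsto\pi(k)$. This loses only points of $C_k\cap(S\cup S')$ and gains all other points of $C_k$. Thus $N$ grows by at least $m_k-4(m_k/8+2)\ge2$. Repeating this step leads to $\id$ or $(1\,2)$.

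It remains to compare these two permutations on the points with $\bX(j)\in\{1,2\}$. If the voters belong to the same family, or if $\bX'=\bX_*$, then $\id$ matches at least $\mu-1$ of these points and $(1\,2)$ matches none. For different families, $\id$ matches $\mu-1$ points and $(1\,2)$ matches $|S\cap S'|\ge\mu+1$. In each case the best permutation leads by at least two, so it remains the unique best one when $j_0$ is counted.

Hence every voter is uniquely in optimal position with $\bX_*$. By the pairwise principle, up to a common relabeling, an optimal alignment is $\id$ on the first family and $(1\,2)$ on the second. The non-zero entries in column $j_0$ of its mean are $\frac{r-1}{2r}$, $\frac{r-1}{2r}$, and $\frac1r$. All are below $1/2$, and Lemma \ref{lem:fail} applies. \qed

\subsection{Two Clusters}\label{app:two}

Encode a voter by $\xi\in\{\pm1\}^m$, where $\xi_j=1$ means that $j$ is labeled correctly. An alignment is a random sign $s$. With $y=\E[s\xi]$, its mean has agreements $(1+y_j)/2$ and squared norm $(m+\norm y^2)/2$. So optimal alignments maximize $\norm y$.

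\paragraph*{1}
Let $\max_je_j\le\eps<1/6$ and let $s$ be optimal. After a common relabeling, $q=\Prob(s=-1)\le1/2$. Put $u_j=\E[\xi_j\I{s=1}]$ and $v_j=\E[\xi_j\I{s=-1}]$. Then $u_j\ge1-q-2\eps$ and $v_j\ge q-2\eps$. If $q>2\eps$, all $u_j$ and $v_j$ are positive. Then $\norm{u-v}<\norm{u+v}$, which contradicts optimality. Hence $q\le2\eps$, and
\[
y_j=(u_j+v_j)-2v_j\ge1-2\eps-2q\ge1-6\eps>0.
\]
Thus $\eps_*\ge1/6$.

\paragraph*{2}
Call five points special and the other $N=m-5\ge35$ points ordinary. Let $c\in\{3,4\}$ have the parity of $N$. Choose $0<q\le0.35$ and $0\le\kappa\le1/2$ with $(1-q)\kappa<q$. The jury consists of
\begin{itemize}
\item an expert of weight $(1-q)(1+\kappa)/2$ who is right everywhere;
\item an expert of weight $(1-q)(1-\kappa)/2$ who is wrong exactly on the special points;
\item guessers of total weight $q$ who are right on the special points, and whose ordinary coordinates are uniform on the sign vectors with sum $-c$.
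\end{itemize}
Every voter has $\sum_j\xi_j>0$ and is therefore uniquely in optimal position with $\bX_*$. The error rates are
\begin{equation}\label{eq:rates}
\frac{(1-q)(1-\kappa)}2\ \text{ on special points},\qquad\frac q2\Big(1+\frac cN\Big)\ \text{ on ordinary points}.
\end{equation}

\paragraph*{3}
For an alignment $s$ put $x=\E[s\,\I{\text{guesser}}]\in[-q,q]$. Write the ordinary part of a guesser as $-(c/N)\mathbf1+\zeta$. Conditionally on drawing a guesser, $\zeta$ is centered, exchangeable, and orthogonal to $\mathbf1$, and $\norm\zeta^2\le N$. So its covariance has eigenvalues at most $N/(N-1)\le2$. The conditional variance of $s$ is $1-x^2/q^2$. Cauchy--Schwarz gives
\[
\norm{\E[s\zeta\,\I{\text{guesser}}]}^2\le2(q^2-x^2).
\]
If both experts have sign $+1$, it follows that
\[
\norm y^2\le N\big(1-q-xc/N\big)^2+5\big((1-q)\kappa+x\big)^2+2(q^2-x^2),
\]
with equality for $x=-q$. The right side is a convex quadratic in $x$ with linear coefficient $2(1-q)(5\kappa-c)<0$. Its unique maximum on $[-q,q]$ is therefore at $x=-q$, and this maximum exceeds $N(1-q)^2$. If the experts have opposite signs, then
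\[
\norm y^2\le N\Big(\frac{1-q}2+\frac{4q}N\Big)^2+5+2q^2\le\frac{N(1-q)^2}4+7<N(1-q)^2.
\]
Up to a common sign, the optimal alignment thus flips exactly the guessers. It has $y_j>0$ on ordinary points and $y_j=(1-q)\kappa-q<0$ on special points. By Lemma \ref{lem:fail}, the induced distribution fails. Taking $\kappa=1/2$ and $q\downarrow1/3$ in \eqref{eq:rates} gives $\eps_*\le\frac16+\frac2{3N}\le\frac16+\frac1m$. \qed

\subsection{Clusters of Equal Size}

Let $s=m/\ell$ be the cluster size. Parts 1--4 prove the lower bound and Parts 5--7 the upper bound.

\paragraph*{1}
Put $\eps=7/(16(\ell+39))<0.001$. Suppose that a jury with $\max_je_j\le\eps$ has an optimal alignment $\sigma$ that is not correct. Write $\bM=\bM_\sigma$. The matrix $R_{ka}=\Prob(\sigma(k)=a)$ is doubly stochastic, and for $j\in C_k$, column $j$ of $\bM$ is within total variation distance $\eps$ of row $k$ of $R$. Put
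\[
D_k=1-\sum_aR_{ka}^2=\Prob(\sigma(k)\ne\sigma'(k)).
\]
For $j\in C_k$ we have $D_k\le\Prob(\sigma\bX(j)\ne\sigma'\bX'(j))+2\eps$. Averaging over $C_k$ and using \eqref{eq:apriori} gives
\begin{equation}\label{eq:budget}
\sum_kD_k\le4\ell\eps,\qquad D_k+D_{k'}\le2\ell\eps+4\eps\le\frac78\quad(k\ne k').
\end{equation}

\paragraph*{2}
If row $k$ of $R$ has an entry $y$, then $D_k\ge2y(1-y)$. Also $D_k\ge1-\max_aR_{ka}$. So a row without an entry above $2/3$ has $D_k\ge4/9$, and by \eqref{eq:budget} there is at most one such row. Entries above $2/3$ lie in distinct columns. After a common relabeling and a renumbering of the clusters, we may assume $R_{kk}>2/3$ for all $k\ne1$. As $\sigma$ is not correct, $x=R_{11}\le1/2+\eps$.

Put $z=\max_{k\ne1}(1-R_{kk})<1/3$. Then $R_{1k}\le z$ and $R_{k1}\le z$ for all $k\ne1$. Hence $D_1\ge1-x^2-(1-x)z$, and some $k\ne1$ has $D_k\ge2z(1-z)$. Now \eqref{eq:budget} yields
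\[
z(1+x-2z)\le x^2-\tfrac18 .
\]
The left side is non-negative, so $x>1/3$. Therefore $1+x-2z>2/3$ and $2z\le3x^2-3/8$. Since $1/3<x\le0.501$, we conclude that
\begin{equation}\label{eq:gap}
x-2z\ge x-3x^2+\tfrac38\ge0.12.
\end{equation}

\paragraph*{3}
We show that $R_{1k}\le50\eps$ for every $k\ne1$. Put $\phi_j=M_{1j}-M_{kj}$. Consider a voter with $\sigma(1)=k$, and let $a=\sigma^{-1}(1)\ne1$. By Lemma \ref{lem:mean}, exchanging the labels $1$ and $k$ in $\sigma\bX$ does not increase the inner product with $\bM$. That is,
\[
\sum_{j:\,\bX(j)=1}\phi_j-\sum_{j:\,\bX(j)=a}\phi_j\le0.
\]
On the other hand, $\phi_j\ge x-z-2\eps$ on $C_1$ and $\phi_j\le z+\eps$ on $C_a$. By \eqref{eq:gap}, the same expression with $\bX_*$ in place of $\bX$ is at least $s/10$. Thus every such voter satisfies
\[
2\sum_j|\phi_j|\,\I{\bX(j)\ne\bX_*(j)}\ge s/10.
\]
Over the whole jury, the left side has expectation at most $2\eps\sum_j(M_{1j}+M_{kj})\le2\eps(2s+\eps m)\le5\eps s$. Markov's inequality proves the claim.

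\paragraph*{4}
Put $q=1-x=\sum_{k\ne1}R_{1k}\ge1/2-\eps$. Then $D_1=2q-q^2-\sum_{k\ne1}R_{1k}^2$. For $k\ne1$ we have $R_{1k}\le1-R_{kk}<1/3$ and hence $D_k\ge2R_{1k}(1-R_{1k})$. By Part 3,
\[
\sum_kD_k\ge4q-q^2-3\sum_{k\ne1}R_{1k}^2\ge\frac74-4\eps-150\eps.
\]
This contradicts \eqref{eq:budget}, because $4\ell\eps=\frac74-156\eps$. The lower bound follows.

\paragraph*{5}
For the upper bound put
\[
\gamma=\frac{13}{\ell-1},\qquad q=\frac12+\gamma,\qquad w=\frac q{\ell-1},\qquad t=\frac{\lceil7s/8\rceil}s<1.
\]
The jury contains $\bX_*$ with weight $1-q$. For each $k\ge2$ it contains all mergers of type $k$ with $|T|=ts$, which share the weight $w$ equally. The error rates are at most $wt$, which is at most the claimed bound. It remains to verify the second hypothesis of Lemma \ref{lem:fail}. Define
\[
f(x)=2x-x^2+2x(1-t)+2(q-x)t.
\]
Apply $(1\,k)$ to all voters of type $k\ge2$. Then two independent voters differ on a point of $C_1$ with probability at most $2q-q^2$, and on any other point with probability at most $2w(1-t)$. So every optimal alignment has $\Delta(\sigma)\le sf(q)$.

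\paragraph*{6}
Suppose that an optimal alignment has $\bM_\sigma\in\S K$. Then $\bX_*$ is in optimal position with $\bM_\sigma$, and Lemma \ref{lem:mean} shows that $\sigma=\id$ on type $0$. Call a voter \emph{moved} if $\sigma(1)\ne1$. No voter mislabels a point of $C_1$, so the moved voters have total weight $x\le1/2$.

Put $h=0$ for type $0$, $h=t$ for unmoved mergers, and $h=1-t$ for moved mergers. Draw two voters independently, of types $k$ and $k'$. Call the pair exceptional if both are mergers and $k=k'$, $\sigma(k')=1$, or $\sigma'(k)=1$. This has probability at most $3w$. All other pairs satisfy
\begin{equation}\label{eq:pair}
d(\sigma\bX,\sigma'\bX')/s\ge h+h'+\I{\text{at least one of the two is moved}}.
\end{equation}
If neither is moved, this follows from (M2). If only $\bX$ is moved, use (M3) on $C_1$ and (M1) on $C_k$. When $\bX'$ is a merger, also use (M2) on $C_{k'}$, which applies because $\sigma'(1)=1\ne\sigma(k')$. If both are moved and $\sigma(1)\ne\sigma'(1)$, use (M1) and (M3). If both are moved and $\sigma(1)=\sigma'(1)$, then (M2) gives the bound $2t$, and $2t\ge3-2t$.

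\paragraph*{7}
The right side of \eqref{eq:pair} is at most $2$ and has expectation $f(x)$. Hence $\Delta(\sigma)/s\ge f(x)-6w$. But
\[
f(x)-f(q)=(q-x)(x+q+4t-4)\ge(q-x)(x+\gamma)\ge\frac\gamma2>6w,
\]
where the second inequality holds at $x=0$ and $x=1/2$, and thus in between by concavity. So $\Delta(\sigma)>sf(q)$, which contradicts Part 5. \qed

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{prop:margin}]
Use the failing distribution of Section \ref{app:two} with $q=\beta$, and take $Z=X_*$. That construction does not depend on the two cluster sizes. Both experts are at squared distance at most $10\le m/8=\alpha^2/16$ from $X_*$, so (A) holds. By \eqref{eq:rates}, ordinary points have competence at least $1-\beta>1/2+\beta$. The competence on special points tends to $1/2+\beta$ as $\kappa\uparrow\beta/(1-\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coassoc}]
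A voter labels two given points correctly with probability greater than $1/2$. When it does, it joins them exactly if $X_*$ does. The strong law of large numbers gives the first claim.

For the second, let $\ell=2$ and split the data into four sets $A,B,C,D$ of equal size. Let $Q$ be uniform on the partitions $\{A\cup B,C\cup D\}$ and $\{A\cup C,B\cup D\}$. Take either one as the ground-truth. Both representations of the other are in optimal position with it, and each point is labeled correctly by exactly one of them. Thus $p_j=3/4$ for all $j$ under both ground-truths, while the sample has the same law.
\end{proof}

\end{appendix}

\end{document}
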